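\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sn}{\sqrt{n_1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\PT}{\mathcal{P}_{T^\perp}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Unsupervised Dictionary Pursuit Closes\\ the Convex Relaxation Gap of Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust PCA (RPCA) restores a low-rank matrix from gross corruptions by replacing the rank with the nuclear norm. Liu and Li proposed to improve on it by learning a dictionary from the corrupted data and passing it to Low-Rank Representation (LRR). They left open whether a learned dictionary provably helps, and whether the dictionary and the representation should be optimized jointly. We study these questions for data drawn from a union of random subspaces whose dimensions are proportional to the matrix size. We give an unsupervised algorithm that groups the points and then uses a constant number of singular value decompositions and one LRR program per cluster. It recovers the data exactly whenever $\delta+\psi(\rho)<1$ for every cluster. Here $\delta$ is the number of degrees of freedom per entry of the cluster, $\rho$ is the corruption rate, and $\psi$ is the Donoho--Tanner function. Beyond this threshold even the nonconvex joint $\ell_1$ fit fails, although it is told the clusters and their dimensions. For a single subspace, RPCA fails strictly earlier whatever its parameter, by a factor in rank that tends to three for square, heavily corrupted matrices. The key fact is that adding Gaussian noise to a rank-deficient matrix leaves a spectrum whose Fisher information is at least the codimension, whatever the nonzero singular values are.
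\end{abstract}

\section{Introduction}
Data that mix several populations are often well described by a union of linear subspaces, and in practice a fraction of the recorded entries is simply wrong. This leads to the following problem.

\begin{problem}[Recovery of Clustered Data]
We observe $X=L_0+S_0\in\mathbb{R}^{m\times n}$. The columns of $L_0$ lie on $k$ subspaces, and $S_0$ contains gross errors. The subspaces, their number and dimensions, the cluster labels and the locations of the errors are unknown. How many errors can an efficient method correct exactly?
\end{problem}

The standard method is RPCA \cite{CLMW}:
\begin{equation}\label{eq:rpca}
\min_{L,S}\|L\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad X=L+S .
\end{equation}
Liu and Li \cite{LL} observed that RPCA deteriorates on clustered data, whose row space tends to be coherent. They turned to LRR \cite{LRR},
\begin{equation}\label{eq:lrr}
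\min_{Z,S}\|Z\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad X=AZ+S,
\end{equation}
which estimates $L_0$ by $AZ^*$. Their theory is supervised, since the dictionary $A$ must be known to contain the column space of $L_0$. Without supervision they built $A$ from a preliminary estimate of $L_0$, and this outperformed RPCA in experiments. They asked for a proof of this advantage, for other ways to learn $A$, and for a joint optimization over $A$ and $Z$. For a cluster of dimension $r$, the natural joint problem is
\begin{equation}\label{eq:joint}
\min\{\|X-AZ\|_1:\ A\in\mathbb{R}^{m\times r},\ Z\in\mathbb{R}^{r\times n}\}.
\end{equation}
It involves no relaxation of the rank, and it is NP-hard in the worst case \cite{GV}.

We prove that on random clustered data \emph{LRR with a suitably learned dictionary succeeds wherever \eqref{eq:joint} does}, apart from a boundary curve. We keep the plan of Liu and Li, in which an estimate of $L_0$ becomes the dictionary, but we compute the estimate differently.

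The classical guarantees for RPCA allow rank of order $n/\log^2n$ \cite{CLMW,Ganesh}. Sharp thresholds at proportional rank were derived for a model in which one component is randomly rotated in $\mathbb{R}^{mn}$ \cite{MT,ALMT}. Optimality conditions for \eqref{eq:joint} are studied in \cite{GLM}. Our last step is a reweighted nuclear norm program in the spirit of \cite{FHB}; for certain sparse vectors, reweighting provably improves the $\ell_1$ threshold \cite{KXAH}. Our learning stage uses the divergence-free corrections of orthogonal and vector approximate message passing \cite{MP,RSF}, which were applied to robust PCA in \cite{XYY}. Simulations and physics calculations have long suggested that message passing beats the nuclear norm, and in some linear measurement models reaches the count of degrees of freedom \cite{Kab,RG,Mai}. To our knowledge, no efficient method had been proved to reach the threshold of \eqref{eq:joint}. Our contributions are as follows.
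\begin{itemize}
\item[$\diamond$] We give an unsupervised algorithm that is exact under an explicit condition on each cluster. It needs neither the dimensions, nor the spectrum, nor the law of the errors. There is no separate condition on coherence or on the total rank, which may be full.
\item[$\diamond$] We show that the condition is sharp for $\ell_1$ fitting, and that for one subspace optimally tuned RPCA falls strictly short of it.
\item[$\diamond$] We prove an inequality for the singular values of a noisy low-rank matrix (Lemma~\ref{lem:fisher}). It explains why the rank constraint costs only its degrees of freedom.
\end{itemize}

Section~\ref{sec:not} fixes notation. Section~\ref{sec:main} presents the results and the algorithm, and Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:num} evaluates the thresholds, and Section~\ref{sec:con} concludes.

\section{Summary of Main Notations}\label{sec:not}
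For an $m\times n$ matrix we put $n_1=\max(m,n)$, $n_2=\min(m,n)$ and $\gamma=n_2/n_1$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and
\[
\tn{H}=\|H\|_1+\sn\,\|H\|_* .
\]
The function $\clip_t$ projects $\mathbb{R}$ onto $[-t,t]$, and $g$ is a standard normal variable.

An odd function $f$ acts on $B=\sum_i\sigma_iu_iv_i^T$ in two ways. The matrix $f(B)$ is obtained entry by entry, while
\[
f[B]=\sn\sum_if(\sigma_i/\sn)\,u_iv_i^T .
\]
In the Frobenius norm both maps have Lipschitz constant at most that of $f$. Let $\mu_B$ be the uniform measure on the $2n_2$ points $\pm\sigma_i/\sn$, so that $\|f[B]\|_F^2=mn\int f^2d\mu_B$. For smooth odd $f$ set
\[
\dv_\mu f=(1-\gamma)\int\frac{f(x)}x\,d\mu(x)+\gamma\iint\frac{f(x)-f(y)}{x-y}\,d\mu(x)\,d\mu(y).
\]
The divergence of the map $B\mapsto f[B]$ is $mn\dv_{\mu_B}f+O(n_2\|f'\|_\infty)$ \cite{CST}.

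The letters $c,C$ denote positive constants independent of $m$. ``With high probability'' (w.h.p.) means with probability tending to one as $m\to\infty$. In limit statements, ratios of dimensions stand for their limits.

\section{On the Recovery of Clustered Data}\label{sec:main}
\subsection{The Model and Its Two Parameters}
The number $k\ge1$ of clusters is fixed. Cluster $a$ has $n^{(a)}$ points and dimension $r^{(a)}$. The ratios $r^{(a)}/m$ and $r^{(a)}/n^{(a)}$ converge to limits in $(0,1)$, which may differ between clusters. Given $\Sigma_a$, the points of cluster $a$ are independent $N(0,\Sigma_a)$ vectors. The covariance $\Sigma_a$ has rank $r^{(a)}$ and arbitrary nonzero eigenvalues in $[1/\kappa,\kappa]$, where $\kappa\ge1$ is any constant. Its eigenvectors are uniformly random, independently for different clusters. The columns are listed in an unknown order.

The entries of $S_0$ are i.i.d.\ and independent of $L_0$. They are nonzero with probability $\rho\in(0,1)$. Their law is symmetric and otherwise arbitrary; it need not have any moments.

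The first parameter counts the degrees of freedom per entry of a cluster:
\[
\delta_a=\lim\frac{r^{(a)}(m+n^{(a)}-r^{(a)})}{m\,n^{(a)}} .
\]
The second is the Donoho--Tanner function of $\ell_1$ minimization (see \cite{ALMT}):
\[
\psi=\psi(\rho)=\min_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\E(|g|-t)_+^2\big\}.
\]
Equivalently, $\psi$ is the minimum of $\E(g-ty)^2$ over $t\ge0$ and random variables $y\in\partial|s_0|$, where $s_0$ is an entry of $S_0$ independent of $g$. Let $t_*>0$ be the minimizer, and let $y_*$ be the point of $\partial|s_0|$ nearest to $g/t_*$. Optimizing over $t$ last gives
\begin{equation}\label{eq:huber}
1-\psi=\frac{(\E\,gy_*)^2}{\E\,y_*^2}=\frac{\big((1-\rho)\Pr(|g|<t_*)\big)^2}{\rho t_*^2+(1-\rho)\,\E\clip_{t_*}(g)^2},
\end{equation}
the reciprocal of Huber's minimax variance \cite{Huber}.

\subsection{Reaching the Threshold by LRR}
\noindent\textbf{Main Result:} A learned dictionary succeeds as soon as the two parameters sum to less than one.

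\begin{theorem}[Exact Recovery]\label{thm:main}
Suppose that $\delta_a+\psi(\rho)<1$ for every cluster $a$. Choose $\varepsilon>0$ small enough, then $N$ large enough, then $K$ large enough, depending only on $\rho$, $\kappa$ and the limiting ratios. Then w.h.p.\ Algorithm~1 below returns exactly $L_0$, whichever minimizers of \eqref{eq:lrr} it uses.
\end{theorem}

For a comparison with RPCA, let $k=1$ and $r=r^{(1)}$, and let $G'$ be an $(m-r)\times(n-r)$ standard Gaussian matrix. The statistical dimension associated with the nuclear norm \cite{ALMT} is
\begin{equation}\label{eq:dstar}
\delta_*=\delta_1+\inf_{t\ge0}\ \lim\frac1{mn}\Big(t^2n_1r+\E\sum_i(\sigma_i(G')-t\sn)_+^2\Big)>\delta_1 .
\end{equation}

\begin{theorem}[Sharpness]\label{thm:conv}
\emph{(a)} Suppose that $\delta_a+\psi(\rho)>1$ for some $a$. Then w.h.p.\ the true block of cluster $a$ is not a local minimizer of the $\ell_1$ loss among matrices of rank $r^{(a)}$, so \eqref{eq:joint} fails. Moreover, let $\lambda$ and a dictionary $A$ of full row rank be arbitrary functions of $L_0$. Then w.h.p.\ \eqref{eq:lrr} fails, whether it is run on all of $X$ or on that cluster alone.

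\emph{(b)} If $k=1$ and $\delta_*+\psi(\rho)>1$, then w.h.p.\ RPCA fails for every $\lambda>0$.
\end{theorem}

Theorem~\ref{thm:conv} is proved in Appendix~\ref{app:conv}. Part (a) includes RPCA, as the case $A=I$. For square matrices with small $\alpha=r/n$, formula \eqref{eq:dstar} gives $\delta_*\sim6\alpha$, whereas $\delta_1\sim2\alpha$. So as $\rho\to1$ the learned dictionary handles at least $3-o(1)$ times the rank that RPCA can.

The sharpness concerns $\ell_1$ fitting and is not an information-theoretic bound. The rank condition on $A$ excludes supervised dictionaries that reveal the subspace exactly.

\subsection{An Unsupervised Algorithm for Matrix Recovery}
Let $\mathsf{S}_K(X)$ be obtained by clipping each entry of $X$ to $[-K,K]$ and then, independently with probability $1/K$, overwriting it by a uniform number from $[-K,K]$. This smoothing is used only for learning. The final program sees the raw data.

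Let $\phi_1,\phi_2,\dots$ enumerate the functions $\tanh(ux+v)+\tanh(ux-v)$ with integers $u\ge1$ and $v\ge0$. They are odd, bounded and increasing. Summing over $0\le v\le ut$ and dividing by $2u$ approximates $\clip_t$ uniformly as $u\to\infty$. Hence their span is dense in the odd continuous functions on any interval $[-C,C]$.

Among the functions $f=\sum_{j\le N}w_j\phi_j$, the \emph{entrywise fit} and the \emph{spectral fit} to a matrix $B$ are the solutions of
\begin{align*}
&\min_w\ \frac{\|f(B)\|_F^2}{mn}+\frac{\|w\|_2^2}N\quad\text{s.t.}\quad\frac1{mn}\sum_{i,j}f'(B_{ij})=1,\\
&\min_w\ \frac{\|f[B]\|_F^2}{mn}+\frac{\|w\|_2^2}N\quad\text{s.t.}\quad\dv_{\mu_B}f=1,
\end{align*}
respectively. Each is a least squares problem in $N$ unknowns, and is a form of score matching \cite{Hyv}.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Dictionary Pursuit\smallskip\hrule\smallskip
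\noindent\textbf{input:} $X$.\quad\textbf{parameters:} $\varepsilon,N,K$.
\begin{enumerate}
\item Let $b_1,\dots,b_n$ be the columns of $\mathsf{S}_2(X)$, and put $R_{jl}=\ip{b_j,b_l}^2/m-\|b_j\|_2^2\|b_l\|_2^2/m^2$. Join $j\ne j'$ if $\frac1n\sum_{l\ne j,j'}R_{jl}R_{j'l}>\varepsilon$. Run Steps 2--5 on each connected component, now writing $X$ for its $m\times n$ submatrix.
\item Set $X'=\mathsf{S}_K(X)$ and $\hat L=0$.
\item Repeat $N$ times:
\begin{align*}
M&\leftarrow\hat L+f(X'-\hat L),&&\text{where $f$ is the entrywise fit to $X'-\hat L$};\\
\hat L&\leftarrow M-h[M],&&\text{where $h$ is the spectral fit to $M$}.
\end{align*}
\item Form the dictionary $A=[\,M/\sn,\ \varepsilon I\,]$.
\item Solve \eqref{eq:lrr} with $\lambda=1/\sqrt{\varepsilon n_1}$.
\end{enumerate}
\noindent\textbf{output:} the blocks $AZ^*$.\smallskip\hrule\medskip

Up to small errors, the two updates in Step 3 multiply the squared error by at most $\psi/(1-\psi)$ and $\delta_a/(1-\delta_a)$. The product is less than one exactly when $\delta_a+\psi<1$. Step 5 turns a small error into no error.

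\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\subsection{Settings and Some Basic Lemmas}\label{sec:set}
\begin{lemma}\label{lem:cluster}
If $\varepsilon$ is small enough, then w.h.p.\ Step 1 finds exactly the true clusters.
\end{lemma}

The proof is in Appendix~\ref{app:cluster}. It therefore suffices to treat one cluster $X=L+S$, of size $m\times n$ and rank $r$, with parameter $\delta$. After enlarging $\kappa$, the nonzero singular values of $L/\sn$ lie w.h.p.\ in $[1/\kappa,\kappa]$. We condition on them and pass to a subsequence along which their empirical law converges. Our choice of $\varepsilon,N,K$ will not depend on that law. The singular vectors $U,V$ of $L$ are independent and uniform. Put
\[
\PT H=(I-UU^T)H(I-VV^T).
\]
Its range $T^\perp$ has dimension $(m-r)(n-r)\sim(1-\delta)mn$.

\paragraph{Gaussian coordinates.}
Let $\Phi,\xi,G$ be independent standard Gaussian $m\times n$ matrices. We realize $U,V$ as the leading singular vectors of $\Phi$, in order. Define $t_\rho$ by $\Pr(|g|>t_\rho)=\rho$, and fix a small $\vartheta>0$, to be chosen in Lemma~\ref{lem:cert}. Take two continuous piecewise linear functions:
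\begin{itemize}
\item $s$ is odd, equals $0$ on $[0,t_\rho-3\vartheta]$ and equals $1$ on $[t_\rho-2\vartheta,\infty)$;
\item $\chi$ is even, equals $0$ on $[0,t_\rho-2\vartheta]$ and equals $1$ on $[t_\rho-\vartheta,\infty)$.
\end{itemize}
Let the $\zeta_{ij}$ be independent Bernoulli variables with mean $z=1-\rho/\E\chi(g)>0$. Corrupt entry $(i,j)$ with conditional probability $(1-\zeta_{ij})\chi(\xi_{ij})$, using the sign of $\xi_{ij}$ and an independent magnitude. This gives $S$ the correct law.

Given $L_{ij}=x$ and $\xi_{ij}=y$, the law of $X'_{ij}$ is supported on $[-K,K]$ and dominates $1/(2K^2)$ times Lebesgue measure there. Its quantile function is therefore Lipschitz. Changing $x$ moves the quantiles by at most $|\Delta x|$. Changing $y$ moves the law by $O(|\Delta y|)$ in total variation, and so moves the quantiles by $O(|\Delta y|)$. Thus, entrywise,
\begin{equation}\label{eq:F}
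X'=F(L,\xi,\xi'),
\end{equation}
where $F$ is odd and Lipschitz, and $\xi'$ is standard Gaussian and independent of $(\Phi,\xi,G)$.

Let $\omega=(L,\xi,\xi',G)$. The logarithmic Sobolev inequalities for Gaussian space and $SO(m)$ \cite{Meckes} give
\begin{equation}\label{eq:conc}
\Pr\big(|\varphi(\omega)-\E\varphi(\omega)|>t\big)\le2e^{-ct^2}\qquad\text{for every 1-Lipschitz }\varphi .
\end{equation}

\paragraph{The limit space.}
For sequences of random $m\times n$ matrices write
\[
(B,B')=\lim\E\ip{B,B'}/(mn),\qquad|B|=(B,B)^{1/2},
\]
and identify $B$ with $B'$ if $|B-B'|=0$. The next lemma is proved in Appendix~\ref{app:diag}. It says that each matrix we meet is the sum of a part with Gaussian entries and a part with a Gaussian spectrum.

\begin{lemma}\label{lem:space}
There is a Hilbert space of such sequences, with an orthogonal decomposition $\cH=\cE\oplus\cF$, such that $L\in\cF$, $\xi,\xi',G\in\cE$, and the following hold.
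\begin{enumerate}
\item[(a)] $\cH$ is closed under odd Lipschitz entrywise functions of finitely many matrices, under $f[\cdot]$ for odd Lipschitz $f$, and under $\PT$. It is closed under products $B_1B_2^TB_3/n_1$ whose factors have operator norm $O(\sn)$.
\item[(b)] At a uniformly random position, the entries of finitely many elements of $\cF$ converge in law, with second moments, to a centered Gaussian vector independent of the entries of $\xi$ and $\xi'$.
\item[(c)] Let $\Xi_1,\dots,\Xi_q\in\cE$, and build matrices from them and $L$ by linear combinations, $f[\cdot]$ and $\PT$. The inner products of the results are the same as if the $\Xi_i$ were jointly Gaussian, independent of $L$, and i.i.d.\ across positions with covariances $(\Xi_i,\Xi_j)$. In particular $\Xi=\clip_{2|\Xi|}[\Xi]$ in $\cH$ for every $\Xi\in\cE$.
\end{enumerate}
\end{lemma}

The space $\cH$ cannot see a single bad row or singular value, but exact recovery depends on these. We control them by concentration.

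\begin{defn}
A random matrix is \emph{tame} with constant $\Lambda\ge1$ if w.h.p.\ it equals $B(\omega)\in\cH$, where the map $B$ is $\Lambda$-Lipschitz, is odd, and commutes with permutations of the rows and of the columns. The constant does not depend on $m$. We identify the matrix with $B(\omega)$.
\end{defn}

A tame matrix has mean zero, so \eqref{eq:conc} and a net argument give $\|B\|\le C\Lambda\sn$ w.h.p. Tame matrices are closed under linear combinations and the operations of Lemma~\ref{lem:space}(a). For a product, first apply $\clip_C[\cdot]$ to each factor, which w.h.p.\ changes nothing. For $\PT$, use $\sn\,UV^T=\clip_1[\kappa L]$. By \eqref{eq:F}, $X'$ is tame.

\begin{lemma}\label{lem:split}
Let $0<\eta<1$, and let $B$ be tame with constant $\Lambda$ and $|B|\le\eta$. Then w.h.p.
\[
|\ip{B,H}|\le C\Lambda\eta^{1/5}\,\tn H\qquad\text{for all }H .
\]
\end{lemma}
\begin{proof}
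The row norms of $B$ have a common mean, and so do the column norms. By \eqref{eq:conc}, w.h.p.\ $B$ lies in the convex set of matrices with row norms at most $2\eta\sqrt n$ and column norms at most $2\eta\sqrt m$. Let $\bar B$ be its projection on that set, and put $B'=\bar B-\clip_{\sqrt\eta}(\bar B)$. Then w.h.p.\ $\|B-B'\|_\infty\le\sqrt\eta$, so it remains to bound $\|B'\|$. The map $B'$ is odd and $\Lambda$-Lipschitz. At most a fraction $4\eta$ of any row or column of $B'$ is nonzero.

Call a vector $u\in\mathbb{R}^m$ \emph{flat} if $\|u\|_2\le1$ and $\|u\|_\infty\le\eta^{-1/4}/\sqrt m$, and likewise in $\mathbb{R}^n$. A difference $B'(\omega)-B'(\omega')$ has at most $8\eta m$ nonzero entries per column. So for flat $u$ and $\|v\|_2\le1$, the function $u^TB'v$ is $\sqrt8\,\eta^{1/4}\Lambda$-Lipschitz. The flat vectors form a symmetric convex body, which has a $\frac14$-net of size $9^m$ in its own norm. By \eqref{eq:conc} and a union bound, w.h.p.\ $|u^TB'v|\le C\Lambda\eta^{1/4}\sn$ for all such pairs. The same holds if $v$ is flat and $u$ is arbitrary.

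Every unit vector is a flat vector plus a vector of norm at most one supported on a fraction $\sqrt\eta$ of the coordinates. Pairs of such sparse vectors have a net of size $\exp(C\sqrt\eta\log(e/\eta)\,n_1)$. They contribute at most $C\Lambda\eta^{1/4}\sqrt{n_1\log(e/\eta)}$. Hence $\|B'\|\le C\Lambda\eta^{1/5}\sn$.
\end{proof}

\subsection{Critical Lemmas}
The following inequality is the source of the threshold.

\begin{lemma}\label{lem:fisher}
Let $\nu\ge0$, and let $\mu$ be the limit of $\mu_{L+\nu G}$. Whatever the limiting spectrum of $L$ is,
\[
\inf_{f\in\mathrm{span}\{\phi_j\}}\ \frac{\int f^2d\mu}{(\dv_\mu f)^2}\le\frac{\nu^2}{1-\delta}.
\]
\end{lemma}
\begin{proof}
If $\nu=0$, then $\mu$ has an atom at zero, and we take $f(x)=\tanh(ux)$ with $u\to\infty$. If $\nu>0$, it suffices to find an odd $h\in L^2(\mu)$ with $\dv_\mu f=\int fh\,d\mu$ and $\int h^2d\mu\ge(1-\delta)/\nu^2$. By scaling we take $\nu=1$. Adding one row or column, we may assume $n_1>n_2$.

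\emph{Comparison of gaps.} Add a matrix Brownian motion to a matrix with distinct positive singular values. The singular values $x_1<\dots<x_{n_2}$ stay distinct and positive, and they solve
\[
dx_i=d\mathsf{w}_i+\Big(\frac{n_1-n_2}{2x_i}+\sum_{j\ne i}\frac{x_i}{x_i^2-x_j^2}\Big)dt
\]
with independent Brownian motions $\mathsf{w}_i$ \cite{Bru}. The gaps $y_1=x_1$ and $y_i=x_i-x_{i-1}$ have drifts
\[
b_1=\frac{n_1-n_2}{2y_1}-\sum_{j\ge2}\frac{y_1}{(x_j-x_1)(x_j+x_1)},\qquad
b_i=\frac1{y_i}-\sum_p\frac{y_i}{2(x_i-p)(x_{i-1}-p)} .
\]
Here $p$ runs over the points $\pm x_j$ with $j\ne i-1,i$, and over $n_1-n_2$ copies of $0$. All subtracted terms are positive. Thus $b_i$ is nondecreasing in each of the other gaps, and it increases when the top particles are deleted.

Drive two such systems by the same $\mathsf{w}_i$, as in the usual coupling of Dyson Brownian motions \cite{AGZ}. Let the second have the same value of $n_1-n_2$, no more particles, and initial gaps $\tilde y_i\ge y_i$. The differences $e_i=y_i-\tilde y_i$ are continuously differentiable. Whenever $e_i>0$,
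\[
\dot e_i\le\tilde b_i(\max(y,\tilde y))-\tilde b_i(\tilde y)\le C\sum_j(e_j)_+ ,
\]
where $C$ is finite along each path on $[0,1]$. By Gronwall's inequality, $\tilde y_i\ge y_i$ at time one.

We apply this to $G$ and $L+G$, and then to $L+G$ and an $(m-r)\times(n-r)$ Gaussian matrix. The second comparison is valid because the lowest $n_2-r$ singular values of $L$ vanish. In both, we add a vanishingly small amount to every initial gap. Let $q_0(u)$, $q(u)$ and $q_1(u)$ be the limits of $x_{\lceil un_2\rceil}/\sn$ for the three matrices, in this order. Then $q-q_0$ is nonnegative and nondecreasing on $(0,1)$, and so is $q_1-q$ on $(0,1-r/n_2)$.

\emph{The information.} By the first comparison and the Marchenko--Pastur law, $\mu$ has a bounded density $\varrho$, which vanishes near zero if $\gamma<1$. Put $\mathsf{H}\varrho(x)=\mathrm{p.v.}\int\varrho(y)/(x-y)\,dy$. Then $\dv_\mu f=\int fh\,d\mu$ with
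\[
h(x)=(1-\gamma)/x+2\gamma\,\mathsf{H}\varrho(x).
\]
We use the classical identity $\int(\mathsf{H}\varrho)^2\varrho=\frac{\pi^2}3\int\varrho^3$, familiar from free Fisher information \cite{Voi}. For $\gamma<1$ the cross term in $\int h^2d\mu$ vanishes, since $2\int x^{-1}\mathsf{H}\varrho\,d\mu=-(\int x^{-1}d\mu)^2=0$. Also $\varrho(q)=1/(2q')$ almost everywhere. Therefore
\begin{equation}\label{eq:info}
\int h^2d\mu=\int_0^1\Big(\frac{(1-\gamma)^2}{q(u)^2}+\frac{\pi^2\gamma^2}{3\,q'(u)^2}\Big)du .
\end{equation}
For pure noise of any shape, Stein's lemma gives $h(x)=x$, so \eqref{eq:info} equals one.

By the second comparison, \eqref{eq:info} decreases if we integrate only over $(0,1-r/n_2)$ and replace $q$ by $q_1$. Put $n_i'=n_i-r$ and $\gamma'=n_2'/n_1'$. Then $q_1(u)=\sqrt{n_1'/n_1}\,\tilde q(un_2/n_2')$, where $\tilde q$ belongs to pure noise of shape $\gamma'$. Moreover $1-\gamma=(1-\gamma')n_1'/n_1$ and $\gamma n_2'/n_2=\gamma'n_1'/n_1$. After a change of variables, the lower bound is $n_1'n_2'/(n_1n_2)$ times the pure noise value. This equals $1-\delta$.
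\end{proof}

\begin{lemma}\label{lem:learn}
Let $\delta+\psi<1$ and $\eta_0>0$. If $N$ and then $K$ are large enough, the final matrix $M$ of Step 3 is tame. Furthermore, there is a tame $M^\circ$ with $|M-M^\circ|=0$ and $\|M^\circ-L\|\le\eta_0\sn$.
\end{lemma}
\begin{proof}
\emph{Tameness.} The coefficients of a fit are smooth functions of the normalized Gram matrix of the $N$ features and of their divergences, which are positive. For a tame input, these statistics are invariant under permutations and the sign change, and they are $O(1/m)$-Lipschitz in $\omega$. For the spectral divergences this follows from the Hoffman--Wielandt inequality. By \eqref{eq:conc} and Lemma~\ref{lem:space} they converge in probability. The features have Frobenius norm $O(m)$. So the output is tame, and in $\cH$ we may replace each fit by its deterministic limit.

Fix a small $\eta>0$. Assume inductively that $\hat L\in\cF$ and $\sigma=|\hat L-L|\le\kappa$, as is true for $\hat L=0$.

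\emph{The entrywise update.} By Lemma~\ref{lem:space}(b), an entry of $(L,\hat L)$ converges to a Gaussian pair $(x,\hat x)$. The corresponding entry of $X'$ converges to $x'=\mathsf{S}_K(x+s_0)$, with $s_0$ independent of the pair. Since $\E f'(x'-\hat x)=1$, Stein's lemma gives, for every $Z\in\cF$,
\[
(f(X'-\hat L),Z)=(\beta L-\hat L,Z),\qquad\beta=1-\E\big[f'(x'-\hat x);\ \text{clipped or overwritten}\big].
\]
Hence $M=\beta L+\Xi$ with $\Xi\in\cE$, and $\nu=|\Xi|$ satisfies
\begin{equation}\label{eq:pyth}
\nu^2=\E f(x'-\hat x)^2-|\hat L-\beta L|^2 .
\end{equation}
On an uncorrupted entry that is not altered by $\mathsf{S}_K$, the residual is $x-\hat x$. So for a positive combination $f_0$ of the $\phi_j$, as $K\to\infty$,
\[
\frac{\E f_0(x'-\hat x)^2}{(\E f_0'(x'-\hat x))^2}\le\frac{\rho\|f_0\|_\infty^2+(1-\rho)\E f_0(\sigma g)^2}{((1-\rho)\E f_0'(\sigma g))^2}+o(1),
\]
uniformly in the law of $s_0$. By \eqref{eq:huber}, the fraction on the right approaches $\sigma^2/(1-\psi)$ as $f_0$ approaches $\clip_{t_*\sigma}$. For $\sigma=0$ use a steep sigmoid. By compactness, finitely many $f_0$ come within $\eta/2$ of this value for all $\sigma\in[0,\kappa]$. Normalize them to meet the constraint. It follows that for large $N$ and $K$ the fit has objective value at most $\sigma^2/(1-\psi)+\eta$.

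In particular $\|w\|_2^2\le CN$. Each $\phi_j'$ vanishes at infinity, and $\hat x$ has bounded variance. So $|\beta-1|\le\eta$ once $K$ is large in terms of $N$. Now \eqref{eq:pyth} gives
\[
\nu^2\le\sigma^2\psi/(1-\psi)+C\eta .
\]

\emph{The spectral update.} By Lemma~\ref{lem:space}(c), Stein's lemma and the constraint on $h$, we have $(h[M],B)=(\Xi,B)$ for every $B\in\cE$. So the new iterate $\hat L^+=M-h[M]$ lies in $\cF$, and
\[
|\hat L^+-\beta L|^2=|h[M]|^2-\nu^2 .
\]
By Lemma~\ref{lem:space}(c) again, Lemma~\ref{lem:fisher} applies to the limit of $\mu_M$, with $\beta L$ in place of $L$. This limit depends continuously on $\nu$ and on the spectrum of $\beta L$, which range over a compact set. So again finitely many test functions suffice, and $|h[M]|^2\le\nu^2/(1-\delta)+\eta$ for all large $N$. Altogether,
\[
|\hat L^+-L|^2\le\theta\sigma^2+C\eta,\qquad\theta=\frac{\delta\psi}{(1-\delta)(1-\psi)}<1 .
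\]
For small $\eta$ the induction continues, and in the last round $\nu^2\le C(\theta^N+\eta)$. Take $M^\circ=\beta L+\clip_{2\nu}[\Xi]$.
\end{proof}

\subsection{Dual Conditions}
Let $\cK=\partial\|S\|_1$ and $D(H)=\max_{Y\in\cK}\ip{Y,H}$. Put
\[
W=(AA^T)^{-1/2},\qquad\tau=\lambda\sn=\varepsilon^{-1/2},\qquad\Gamma=\sn\,W\tilde U\tilde V^T,
\]
where $\tilde U,\tilde V$ are the singular vectors of $WL$. They span the same spaces as $WU$ and $V$.

\begin{lemma}\label{lem:dual}
Let $c_1,C_1>0$ and $0<w\le\frac12$ satisfy $\tau wC_1\|W^{-1}\|\le\frac12$. Suppose that there is a matrix $B$ such that, for all $H$,
\begin{enumerate}
\item[(a)] $D(H)+C_1\sn\,\|\PT H\|_*\ge c_1\tn H$;
\item[(b)] $\tilde U^TB=0$, $BV=0$ and $\|B\|\le\sn/(2\tau)$;
\item[(c)] $D(H)\ge\ip{\Gamma/((1-w)\tau)+WB,\,H}-\frac12wc_1\tn H$.
\end{enumerate}
Then every minimizer of \eqref{eq:lrr} has $AZ^*=L$.
\end{lemma}
\begin{proof}
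The least value of $\|Z\|_*$ subject to $AZ=L'$ is $\|A^+L'\|_*=\|WL'\|_*$. So we must show that $L$ is the only minimizer of $\|WL'\|_*+\lambda\|X-L'\|_1$. Put
\[
J=\|(I-\tilde U\tilde U^T)WH(I-VV^T)\|_* .
\]
By the subgradient inequality, moving from $L$ to $L-H$ increases $\sn$ times the objective by at least
\begin{equation}\label{eq:incr}
-\ip{\Gamma,H}+\sn\,J+\tau D(H).
\end{equation}
If $Y\in T^\perp$, then $\tilde U^TW^{-1}Y=0$ and $W^{-1}YV=0$. Hence $\ip{Y,H}=\ip{W^{-1}Y,WH}\le\|W^{-1}\|\|Y\|J$, which shows that $\|\PT H\|_*\le\|W^{-1}\|J$. Similarly, (b) gives $|\ip{WB,H}|\le\sn J/(2\tau)$. Now bound $D(H)$ below by $w$ times (a) plus $1-w$ times (c). It follows that \eqref{eq:incr} is at least $\frac12\tau wc_1\tn H$.
\end{proof}

\subsection{Dual Certificates}
Assume $\delta+\psi<1$. Write $s_{ij}=s(\xi_{ij})$, and for a constant $C_0$ define
\[
\cK_1=\{Y:|Y_{ij}-s_{ij}|\le(1-\vartheta)(1-|s_{ij}|)\ \text{for all }i,j\},\qquad
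\cK_2=\{Y\in T^\perp:\|Y\|\le C_0\sn\}.
\]
Let $\Pi_1$ be the projection on $\cK_1$, and let $D_1(H)=\max_{Y\in\cK_1}\ip{Y,H}$. On corrupted entries $s_{ij}=\sign S_{ij}$, and entries with $\zeta_{ij}=1$ are uncorrupted. Comparing entry by entry gives
\begin{equation}\label{eq:gain}
D(H)\ge D_1(H)+\vartheta\sum_{i,j}\zeta_{ij}\big(|H_{ij}|-s_{ij}H_{ij}\big)\ge D_1(H).
\end{equation}

\begin{lemma}\label{lem:cert}
There are $\vartheta,c_0,C_0>0$, depending only on $\rho$ and $\delta$, with the following property. For every tame $Q$ with $|Q|\le c_0$ and every $\eta>0$, there is a tame $Y\in\cK_2$ such that w.h.p.
\[
D_1(H)\ge\ip{Q+Y,H}-\eta\tn H\qquad\text{for all }H .
\]
\end{lemma}
\begin{proof}
We also write $\cK_i$ for the set of elements of $\cH$ that have a representative in $\cK_i$. These sets are bounded, closed and convex. We first show that $\cK_1-\cK_2$ contains a ball.

Write a given element of $\cH$ as $H=\alpha_1Z+\alpha_2\Xi$, with unit vectors $Z\in\cF$, $\Xi\in\cE$ and $\alpha_1,\alpha_2\ge0$. Put
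\[
Y_1=\Pi_1(Z/t_*),\qquad p=(Y_1,Z),\qquad e=|Y_1-pZ| .
\]
By Lemma~\ref{lem:space}(b), $p$ and $e$ do not depend on $H$. By \eqref{eq:huber}, $p^2/(p^2+e^2)\to1-\psi>\delta$ as $\vartheta\to0$. So for small $\vartheta$ there is $v>0$ with
\[
p>v\sqrt{\delta(1-\delta)},\qquad v(1-\delta)>e .
\]
Take $C_0=2v$. By Lemma~\ref{lem:space}(c), $Y_2=-v\PT\Xi$ lies in $\cK_2$. Its component along $\Xi$ is $-v(1-\delta)$, and the rest has norm $v\sqrt{\delta(1-\delta)}$. Since $Z\perp\Xi$,
\[
(H,Y_1-Y_2)\ge\alpha_1\big(p-v\sqrt{\delta(1-\delta)}\big)+\alpha_2\big(v(1-\delta)-e\big)\ge2c_0|H|
\]
for some $c_0>0$. The convex set $\cK_1-\cK_2$ is weakly compact, so it contains the ball of radius $2c_0$.

Next we run alternating projections from $Y^0=0$:
\[
\Delta^t=\Pi_1(Q+Y^t)-Q-Y^t,\qquad Y^{t+1}=\PT\clip_{C_0}[Y^t+\Delta^t]\in\cK_2 .
\]
Let $d_t$ be the distance in $\cH$ from $Y^t$ to $(\cK_1-Q)\cap\cK_2$. If $|\Delta^t|>0$, choose $Z_1\in\cK_1-Q$ and $Z_2\in\cK_2$ with $Z_1-Z_2=-c_0\Delta^t/|\Delta^t|$. For $u=|\Delta^t|/(c_0+|\Delta^t|)$, the point
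\[
(1-u)(Y^t+\Delta^t)+uZ_1=(1-u)Y^t+uZ_2
\]
lies in the intersection. Thus $|\Delta^t|\le d_t\le C|\Delta^t|$. Each of the three maps in the iteration projects on a convex set that contains the intersection, so $d_{t+1}^2\le d_t^2-|\Delta^t|^2$. Hence $|\Delta^t|\le Ce^{-ct}$.

One iteration is 1-Lipschitz in $Y^t$. It is also Lipschitz in $\omega$ with a constant independent of $t$, because $\PT$ acts on a matrix of operator norm at most $C_0\sn$. So $\Delta^t$ is tame with constant $O(t+1)$. By Lemma~\ref{lem:split}, for a large fixed $t$, w.h.p.\ $|\ip{\Delta^t,H}|\le\eta\tn H$ for all $H$. Since $Q+Y^t+\Delta^t\in\cK_1$, we can take $Y=Y^t$.
\end{proof}

\begin{lemma}\label{lem:sharp}
There are $c_1,C_1>0$ such that condition (a) of Lemma~\ref{lem:dual} holds w.h.p.
\end{lemma}
\begin{proof}
We first show that w.h.p.
\begin{equation}\label{eq:kashin}
\|H\|_1+\sn\,\|\PT H\|_*\ge c\tn H\qquad\text{for all }H .
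\end{equation}
Let $\mathcal{B}_0=\{H:\|H\|_1\le b^{-2},\ \sn\|H\|_*\le1\}$. Its Gaussian width satisfies
\[
\E\sup_{\mathcal{B}_0}\ip{G,H}\le1/b+\E\|G-\clip_b(G)\|/\sn .
\]
A matrix with centered i.i.d.\ entries $x$ has expected norm at most $C(\E x^4)^{1/4}\sn$ \cite{Lat}. So the width is at most any given $\eta>0$ when $b$ is large. With $P=I-UU^T$,
\[
\|PH\|_*\ge\ip{P,(HH^T)^{1/2}}=(1-r/m)\|H\|_*+\ip{P-\E P,(HH^T)^{1/2}} .
\]
The map $H\mapsto(HH^T)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm \cite{AY}. By \eqref{eq:conc}, $\sn$ times the last term is a centered process whose increments have subgaussian norm at most $C\|H-H'\|_F$. Talagrand's comparison theorem bounds the expected supremum of such a process by $C$ times the Gaussian width \cite[Section 8.6]{Ver}. The supremum concentrates, because $\|H\|_F\le1/\sn$ on $\mathcal{B}_0$. Now condition on $U$ and repeat the argument on the right, for $V$ and the set $P\mathcal{B}_0$. W.h.p.
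\[
\sn\,\|\PT H\|_*\ge(1-\delta)\sn\,\|H\|_*-C\eta\qquad\text{on }\mathcal{B}_0 .
\]
A matrix with $\sn\|H\|_*=1$ either lies in $\mathcal{B}_0$ or has $\|H\|_1>b^{-2}$. This proves \eqref{eq:kashin}.

Take a new small $\eta$, and put $D_2(H)=D_1(H)+C_0\sn\|\PT H\|_*$. Lemma~\ref{lem:cert}, applied to $Q=\pm c_0G$ and $Q=\pm c_0s(\xi)$, gives w.h.p.
\begin{equation}\label{eq:D2}
D_2(H)\ge c_0\max\big(|\ip{G,H}|,|\ip{s(\xi),H}|\big)-\eta\tn H\qquad\text{for all }H .
\end{equation}
Let $\mathcal{B}=\{H:\tn H=1,\ D_2(H)\le\eta\}$. This set is determined by $(L,\xi)$, so it is independent of $G$ and $\zeta$. Its Frobenius radius is at most $1/\sn$. By \eqref{eq:D2} and Gaussian concentration, w.h.p.\ $\E_G\sup_{\mathcal{B}}|\ip{G,H}|\le C\eta$. Symmetrization, the contraction principle and concentration for convex Lipschitz functions \cite{Ver} then give w.h.p.
\[
\sup_{H\in\mathcal{B}}\Big|\sum_{i,j}(\zeta_{ij}-z)\big(|H_{ij}|-s_{ij}H_{ij}\big)\Big|\le C\eta .
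\]
Set $C_1=C_0+1$. For $H\in\mathcal{B}$, the bounds \eqref{eq:gain}, \eqref{eq:D2} and \eqref{eq:kashin} yield
\[
D(H)+C_1\sn\|\PT H\|_*\ge\vartheta z\|H\|_1+\sn\|\PT H\|_*-C\eta\ge c-C\eta,
\]
with constants independent of $\eta$. For every other $H$ with $\tn H=1$, the left side is at least $D_2(H)>\eta$. Fixing $\eta$ small finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\varepsilon\le1$ so that Lemma~\ref{lem:cluster} applies, $8\kappa^3\sqrt\varepsilon\le c_0$, and $2C_0\sqrt{2\varepsilon}\le1$. Apply Lemma~\ref{lem:learn} with $\eta_0=\varepsilon^2/(3\kappa)$. Put
\[
\Theta=M^\circ M^{\circ T}/n_1+\varepsilon^2I,\qquad\Theta_0=LL^T/n_1+\varepsilon^2I,\qquad W_\circ=\Theta^{-1/2}.
\]
Then $\|\Theta-\Theta_0\|\le\varepsilon^2$. For $u$ in the span of $U$, the identity $\Theta^{-1}=\Theta_0^{-1}+\Theta^{-1}(\Theta_0-\Theta)\Theta_0^{-1}$ gives $\|W_\circ^2u\|_2\le2\kappa^2\|u\|_2$. Also $\|W_\circ u\|_2\ge\|u\|_2/(2\kappa)$. If $\Gamma_\circ$ is defined from $W_\circ$ as $\Gamma$ is from $W$, it follows that
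\begin{equation}\label{eq:circ}
\|\Gamma_\circ\|\le4\kappa^3\sn,\qquad\|W_\circ^{-1}(I-UU^T)\|\le\sqrt2\,\varepsilon .
\end{equation}

We have $W^{\pm1}=\varepsilon^{\mp1}I+f_\pm[M]M^T/n_1$ for suitable odd Lipschitz functions $f_\pm$. So multiplication by $W^{\pm1}$ preserves tameness. Since $M$ is tame, w.h.p.\ $\|W^{-1}\|,\|W_\circ^{-1}\|\le C_2$ for some constant $C_2$. Then $\Gamma=W\clip_1[\kappa C_2WL]$, which is tame. These operations are Lipschitz in $M$ on the relevant events, so replacing $M$ by $M^\circ$ does not change their results in $\cH$. In particular $|\Gamma|\le4\kappa^3$.

Fix $0<w\le\frac12$ with $\tau wC_1C_2\le\frac12$. Apply Lemma~\ref{lem:cert} to $Q=\Gamma/((1-w)\tau)$ with $\eta=wc_1/4$, obtaining a tame $Y\in\cK_2$. Define
\[
B=\clip_{\sqrt2\varepsilon C_0}[W^{-1}Y].
\]
It has the same row and column spaces as $W^{-1}Y$, so condition (b) of Lemma~\ref{lem:dual} holds by the choice of $\varepsilon$. By \eqref{eq:circ}, the clipping does not alter $W_\circ^{-1}Y$. Hence $|WB-Y|=0$. Lemma~\ref{lem:split} gives w.h.p.\ $|\ip{WB-Y,H}|\le\frac14wc_1\tn H$ for all $H$. Together with \eqref{eq:gain}, this proves condition (c). Condition (a) is Lemma~\ref{lem:sharp}. So Step 5 is exact w.h.p.\ on each of the $k$ clusters.
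\end{proof}

\section{Numerical Values of the Thresholds}\label{sec:num}
The motivating experiment of \cite{LL} uses a square matrix of rank $n/5$. The table lists the limiting corruption rates for these proportions, with $k$ equal clusters. The entries are rounded values of the formulas above, not simulation results. Those for Algorithm~1 solve $\psi(\rho)=0.8\,(1-0.2/k)$.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Method & Clusters & Corruption rate\\\hline
RPCA, any $\lambda$ & 1 & fails above $0.15$\\
Algorithm 1 & 1 & exact below $0.29$\\
Algorithm 1 & 5 & exact below $0.42$\\
Algorithm 1 & $k$ large & threshold tends to $0.46$\\\hline
\end{tabular}
\end{center}
At fixed total rank, splitting the data into more equal clusters raises the threshold of Algorithm~1.

\section{Conclusion and Future Work}\label{sec:con}
For random clustered data, a dictionary learned from the corrupted matrix lets LRR recover the data exactly up to the point where rank-constrained $\ell_1$ fitting itself breaks down. Several questions remain.
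\begin{itemize}
\item[$\diamond$] The number of clusters and the condition number $\kappa$ are fixed here, and $N$ and $K$ come from compactness arguments. Quantitative versions would be valuable.
\item[$\diamond$] Our first stage is not RPCA. We do not know whether iterating the original algorithm of Liu and Li reaches the same threshold.
\item[$\diamond$] The entrywise fit adapts to the law of the errors, so Step 3 can do better than $\psi$ indicates. An adaptive loss in Step 5 might carry this gain over to exact recovery.
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:space}}\label{app:diag}
We use graph matrices, and the vertex count below follows the trace method of \cite{AMP}. Free independence of related graph matrices is central to \cite{PX}. Here only moments of fixed order are needed.

\paragraph{Diagrams.}
Consider bipartite multigraphs with row vertices, column vertices and two terminals. Each edge is marked by one of $\Phi,\xi,\xi',G$. We define two families recursively.
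\begin{itemize}
\item A single edge is both a \emph{link} and a \emph{strand}.
\item An odd number, at least three, of strands joined in parallel is a link.
\item An odd number, at least three, of links joined in series is a strand.
\end{itemize}
A \emph{diagram} is a link or a strand. It has one row terminal and one column terminal. Any series of links is a \emph{chain}. By induction, a diagram stays connected when one terminal is removed, and the interior of a strand is connected.

For a chain $J$, define $M_J(i,j)$ as follows. Label the terminals by $i,j$. Sum the Wick product of the Gaussian entries on the edges over all labelings of the interior vertices. Divide by the square root of the number of labelings. By Wick's formula, a moment of such entries is a sum over pairings of equally marked edges from different factors. Each pairing identifies vertices, and it contributes the normalized number of labelings of the resulting classes.

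\paragraph{Moments of entries.}
Consider $\E\prod_tM_{J_t}(i,j)$ for diagrams $J_t$. Every interior vertex is identified with some other vertex. So a pairing contributes $1$ if the interior vertices are matched in twos, and $o(1)$ otherwise. In the first case, connectedness shows that the pairing maps whole strands isomorphically to strands of other factors.

This is Wick's formula again, now for strands. Hence the entries of strand matrices converge in moments to centered Gaussians, whose covariance is the number of isomorphisms. The entry of a parallel composition converges, jointly with these, to the Wick product of its strands. Consequently, nonisomorphic diagrams are orthogonal. Also, the span of the diagram matrices equals the span of the odd entrywise polynomials in strand matrices, up to null sequences.

\paragraph{Moments of traces.}
Consider $m^{-1}\E\tr\prod(M_J/\sqrt m)$ for a cyclic product of chains. Break the chains into links $J_1,\dots,J_q$, with $v_1,\dots,v_q$ vertices, and call their shared terminals \emph{junctions}. A pairing with $v$ classes has order $m^{v-1-\sum(v_t-1)/2}$.

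Call the class of the junction before $J_1$ the root. A vertex of $J_t$ outside the root is \emph{new} if its class meets no earlier link, and \emph{final} if it meets no later link. All other vertices are \emph{neutral}. Each edge has a partner in another link. So no vertex is both new and final, and no edge joins a new vertex to a final one. The first terminal of $J_t$ is not new, and the last is not final. Therefore every path between them contains a neutral vertex. Every class other than the root has a new vertex and a final vertex, so
\[
2(v-1)\le\sum_t(v_t-1).
\]

Suppose that equality holds. Then each class other than the root has exactly one new and one final vertex. Each link has exactly one neutral vertex, which lies on all paths between the terminals and hence is a terminal. The rest of the link is connected, so it is all new or all final. Vertices in the root are neutral, and any junction can serve as the root. So no interior vertex is identified with a junction, and the interior vertices are matched in twos.

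The first link is of the new type and the last is of the final type. So some link of the new type is followed by one of the final type, and the class of their common junction meets no other link. Following the edges from that junction shows that the pairing maps one link isomorphically onto the reverse of the other. Remove both and repeat. The surviving pairings are thus exactly the noncrossing pairings of links, with no pair inside one chain, together with an isomorphism for each pair.

This has two consequences. First, the limiting trace moments of link matrices depend only on their covariances, so they equal those of jointly Gaussian matrices. Second, let $J$ be a link and $J'$ a chain. The pairings allowed for $M_JM_{J'}$ but not for the concatenated chain $JJ'$ are those that pair $J$ with the first link of $J'$. So in all limiting moments, $M_JM_{J'}/\sqrt m$ equals a positive multiple of $M_{JJ'}$ plus a multiple of the matrix of $J'$ with its first link removed. Here the empty chain has matrix $\sqrt m\,I$. By induction, the span of the diagram matrices also equals the span of the normalized alternating products of link matrices, up to null sequences.

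\paragraph{The space.}
Let $\cH$ be the closure of this span in the seminorm $\limsup(\E\|B\|_F^2/mn)^{1/2}$, modulo null sequences. It is complete by a diagonal argument. Let $\cE$ be spanned by the links other than the edge $\Phi$. Let $\cF$ be spanned by the edge $\Phi$ and the strands that are not single edges. Then $\cH=\cE\oplus\cF$, and the entry moments give (b).

The first three operations in (a) are Lipschitz, so it suffices to treat a dense set of inputs. For entrywise functions, approximate by odd polynomials in Gaussian $L^2$. If $B$ is a finite combination of diagrams, its limiting trace moments grow at most exponentially. So $\E\mu_B$ converges in moments to a compactly supported law, and $f[B]$ is approximated by odd matrix polynomials in $B$, in every normalized Schatten norm of finite order. Thus $f[B]\in\cH$. For a product, replace each factor by some $\clip_C[B]$, then by such a polynomial, and use H\"older's inequality.

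The Marchenko--Pastur quantile function is strictly increasing. So $L$ and $\sn\,UV^T$ are limits of odd matrix polynomials in $\Phi$, and they lie in $\cF$. Closure under $\PT$ now follows from closure under products, because clipped elements are dense. Finally, the errors in all these spectral approximations are determined by trace moments. They are the same for the Gaussian model, which gives (c).\qed

\section{Proof of Lemma~\ref{lem:cluster}}\label{app:cluster}
Condition on the covariances $\Sigma_a$. By \eqref{eq:F}, the $b_j$ are independent, centered, Lipschitz functions of Gaussian vectors, and $\|b_j\|_2\le2\sqrt m$. Let $\Psi_a$ be the traceless part of their covariance in cluster $a$, so that $\|\Psi_a\|\le C$. Put $\theta_{aa'}=\ip{\Psi_a,\Psi_{a'}}/m$, and let $a(j)$ be the cluster of $j$.

Given $b_j$ and $b_{j'}$, the terms $R_{jl}R_{j'l}$ are independent and have bounded moments of every order. Their conditional means are $O(m^{-1/2})$-Lipschitz in $(b_j,b_{j'})$. So w.h.p.\ all the averages in Step 1 are within $o(1)$ of their expectations. To compute these, condition on $b_l$. The function $\E[R_{jl}\mid b_l]=b_l^T\Psi_{a(j)}b_l/m$ is $O(m^{-1/2})$-Lipschitz and has mean $\theta_{a(j)a(l)}$. Thus, uniformly in $j\ne j'$,
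\[
\frac1n\sum_{l\ne j,j'}R_{jl}R_{j'l}=\sum_a\frac{n^{(a)}}n\,\theta_{a(j)a}\,\theta_{a(j')a}+o(1).
\]

The $\Psi_a$ are independent, and their laws are invariant under conjugation by signed permutations. Hence $\E\theta_{aa'}^2=O(1/m)$ for $a\ne a'$.

Given a clean entry $x$, the smoothed entry has mean $\frac12\E\clip_2(x+s_0)$. This is a nondecreasing function of $x$, with slope at least $(1-\rho)/2$ on $(-2,2)$. Gaussian interpolation therefore gives $|[\Psi_a]_{ii'}|\ge c\,|[\Sigma_a]_{ii'}|$ for $i\ne i'$. The diagonal entries of $\Sigma_a$ concentrate around $\tr\Sigma_a/m$. So w.h.p.
\[
\theta_{aa}\ge\frac cm\,(\tr\Sigma_a)^2\Big(\frac1{r^{(a)}}-\frac{1+o(1)}m\Big)\ge c' .
\]
The statistic is thus $o(1)$ between clusters and bounded away from zero within them.\qed

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Work with one cluster as in Section~\ref{sec:set}, but now realize $\sign S_{ij}$ as $\sign(\xi_{ij})\mathbf{1}\{|\xi_{ij}|>t_\rho\}$. Then $\sign S\in\cH$, and the projection on $\cK$ preserves $\cH$. Let $(\mathcal{C},\bar\delta)$ be $(T^\perp,\delta)$ for part (a), and $(t\sn\,\partial\|L\|_*,\delta_*)$ with fixed $t\ge0$ for part (b). The projection on $\mathcal{C}$ preserves $\cH$ as well. We claim that if $\bar\delta+\psi>1$, then w.h.p.
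\begin{equation}\label{eq:far}
\dist(\cK,\mathcal{C})\ge c\sqrt{mn}.
\end{equation}

Suppose that $Y=Y_\cE+Y_\cF$ belongs to both sets in $\cH$. Then $|Y|^2\ge\rho$. Let $Z\in\cF$ and $\Xi\in\cE$ be unit vectors along $Y_\cF$ and $Y_\cE$, chosen arbitrarily if a component vanishes. The definitions of $\psi$ and $\bar\delta$, with Lemma~\ref{lem:space}(b) and (c), give
\[
\psi\le\min_{u\ge0}|Z-uY|^2=1-\frac{|Y_\cF|^2}{|Y|^2},\qquad
\bar\delta\le\min_{u\ge0}|\Xi-uY|^2=1-\frac{|Y_\cE|^2}{|Y|^2}.
\]
Adding these gives $\bar\delta+\psi\le1$, a contradiction.

By weak compactness, the two sets have a closest pair $Y_1\ne Y_2$ in $\cH$. Each is the projection of the other, and these projections are computed matrix by matrix. So for \emph{all} random $Y_1'\in\cK$ and $Y_2'\in\mathcal{C}$ of Frobenius norm $O(m)$, the variational inequalities give
\[
\liminf\E\ip{Y_1'-Y_2',Y_1-Y_2}/(mn)\ge|Y_1-Y_2|^2 .
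\]
Hence $\E\dist(\cK,\mathcal{C})^2\ge c\,mn$. The bounded quantity $\dist(\cK,\mathcal{C})/\sqrt{mn}$ is $O(1)$-Lipschitz in the rotations that generate $U$ and $V$. It changes by at most $2\sqrt\eta$ when a fraction $\eta$ of the entries of $\sign S$ changes. Concentration on $SO(m)\times SO(n)$ and in the Hamming metric now gives \eqref{eq:far}.

(b) If $L$ minimizes \eqref{eq:rpca}, then $\cK$ meets $\mathcal{C}$ for $t=1/(\lambda\sn)$. Comparing Frobenius norms shows that $t\le C$. The normalized distance is Lipschitz in $t$, so finitely many applications of \eqref{eq:far} exclude all such $t$.

(a) By \eqref{eq:far} there is $H\in T$ with $D(H)<0$. Since $T$ is the tangent space of the matrices of rank $r$ at $L$, the first assertion follows.

For LRR, move only the offending cluster, keeping its rank fixed. The rank of $L_0$ is almost surely $\min(m,\sum_ar^{(a)})$, the largest possible, so it is locally constant under such moves. The same is true of the cluster alone. The regularizer $\|A^+\cdot\|_*$ is therefore differentiable along these moves. Optimality then requires that $\cK$ meet $Y_0+T^\perp$, for a matrix $Y_0$ determined by $L_0$. By convexity,
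\[
\dist(\cK,Y_0+T^\perp)+\dist(\cK,-Y_0+T^\perp)\ge2\dist(\cK,T^\perp).
\]
Given $L_0$, the two distances on the left have the same law, because $S$ is symmetric. By Hamming concentration, both are w.h.p.\ within $o(m)$ of their common median. By \eqref{eq:far}, both are positive w.h.p.\qed

\end{document}
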